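\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\FC}{\mathcal{FC}}
\newcommand{\Bes}{\mathcal{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp convergence rates for regularized divergences\\ between log-concave measures on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
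\maketitle

\begin{abstract}
Minh proved that the regularized Kullback-Leibler and R\'enyi divergences between equivalent, non-degenerate Gaussian measures on a Hilbert space tend to the true divergences as the regularization parameter $\gamma$ tends to zero. We determine the order of the error, for Gaussian and for non-Gaussian measures, by regarding the regularization as the addition of white noise. For two log-concave measures that are not mutually singular and any R\'enyi order $0<r<1$, the error, truncated at $1$, is comparable to a sum of two $K$-functionals between $L^2$ and a Sobolev space. The constants depend on $r$ alone. This yields necessary and sufficient Besov conditions for each rate $\gamma^\theta$, $0<\theta\le1$, and shows that no pair of distinct such measures has error $o(\gamma)$. For a finite Kullback-Leibler divergence with a log-concave reference measure, the error lies within a factor $4$ of a nonlinear $K$-functional. In Minh's Gaussian setting we give spectral conditions for each rate and the exact first-order term.
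\end{abstract}

\section{Introduction}

The subject of this paper is the error made when a Kullback-Leibler (KL) or R\'enyi divergence on a Hilbert space $\Hs$ is replaced by its regularized version.

For Gaussian measures, Minh \cite{Minh2017,Minh2021} defined regularized divergences by replacing each covariance operator $C$ with $C+\gamma I$ and applying the infinite-dimensional Alpha Log-Determinant divergences. The main result of \cite{Minh2021} (Theorems 2 and 3 there) is that they tend to the true divergences as $\gamma\to0^+$ when the two measures are non-degenerate and equivalent. No rate is given. Later work treats estimation from samples at fixed $\gamma$ \cite{Minh2022} and the analogous limit for the geometric Jensen-Shannon divergence \cite{MinhNielsen}. Santoro and Panaretos \cite{SantoroPanaretos} showed that the regularized KL divergence tends to infinity for mutually singular Gaussian embeddings.

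On $\R^n$, adding $\gamma I$ to a covariance matrix amounts to convolution with $\Ncal(0,\gamma I)$, and this operation applies to any measure. Klartag and Putterman \cite{KlartagPutterman} and Klartag and Ordentlich \cite{KlartagOrdentlich} studied the resulting decay of the $\chi^2$ and KL divergences and of R\'enyi divergences of order greater than one. They related its worst-case speed to the Poincar\'e and log-Sobolev constants of the reference measure. Upper bounds for smoothed divergences by transport costs appear in \cite{BGL,LuiseSavare,BaudoinEldredge}.

These results leave open how large the error is for a given pair of measures, and which pairs achieve a given rate. We answer both questions under log-concavity, assuming that the true divergence is finite.

\medskip
\noindent\textbf{Contributions}.
\begin{enumerate}
\item Our principal result, Theorem \ref{thm:renyi}, concerns R\'enyi orders $0<r<1$ and any two log-concave measures that are not mutually singular. It bounds the error, truncated at $1$, from above and below by the same explicit measure of smoothness of the densities. The measures may be degenerate, may have different supports, and need not be equivalent. The constants depend only on $r$. Corollary \ref{cor:rates} then characterizes each rate $\gamma^\theta$.
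\item For a finite KL divergence, Theorem \ref{thm:KL} determines the error within a factor $4$. Only the reference measure has to be log-concave.
\item Under the hypotheses of \cite{Minh2021}, Theorem \ref{thm:gauss} expresses the order of the error through the means and covariance operators, for all $0<r\le1$, and computes the limit of the error divided by $\gamma$ whenever this ratio is bounded.
\end{enumerate}

The main step is an extrapolation inequality for the total variation distance between two log-concave posterior distributions, viewed as a function of the observation (Lemma \ref{lem:three}). We make it global with the localization lemma of Lov\'asz and Simonovits \cite{LS,KLS}. The strategy of combining localization with a one-dimensional inequality of Remez type was used for polynomials by Nazarov, Sodin and Volberg \cite{NSV}.

\medskip
\noindent\textbf{Organization}. Section \ref{sec:def} contains the definitions and Section \ref{sec:main} the results. Section \ref{sec:reduction} reduces the problem to $\R^n$. The R\'enyi, KL and Gaussian theorems are proved in Sections \ref{sec:renyi}, \ref{sec:KL} and \ref{sec:gauss}. Section \ref{sec:misc} states the known facts (F1)--(F6) that we use and proves two elementary lemmas.

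\medskip
\noindent\textbf{Notation}. The space $\Hs$ is real and separable, of finite or infinite dimension, with a fixed orthonormal basis. The map $\pi_n:\Hs\to\R^n$ takes the first $n$ coordinates, and $\mu^{(n)}$ is the image of $\mu$ under $\pi_n$. Measures are Borel probability measures unless stated otherwise. A measure on $\R^n$ is \emph{log-concave} if it has a log-concave density with respect to Lebesgue measure on the affine hull of its support. A measure on $\Hs$ is log-concave if all its finite-dimensional continuous linear images are \cite{Borell}. Every Gaussian measure is log-concave. For $P,Q$ with densities $p,q$ we put $\TV(P,Q)=\frac12\int|p-q|$ and $\BC(P,Q)=\int\sqrt{pq}$. The quadratic Wasserstein distance is $W_2$. Throughout,
\[
c=r(1-r).
\]

\section{Main definitions}\label{sec:def}

\subsection{Regularized divergences between probability measures on Hilbert spaces}

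Let $\nu,\mu$ have densities $p,q$ with respect to a common dominating measure. With the normalization of \cite{Minh2021}, the R\'enyi divergence of order $0<r<1$ is
\[
D_r(\nu\|\mu)=-\frac1c\log Z,\qquad Z=\int p^rq^{1-r}.
\]
It is finite exactly when $\nu$ and $\mu$ are not mutually singular. In that case their \emph{geometric mixture} $\rho$ is the measure with density $p^rq^{1-r}/Z$. We put $D_1=\KL$. The order $0$ corresponds to $\KL(\mu\|\nu)$ and is covered by exchanging the measures.

\begin{definition}[\textbf{Regularized divergences and their error}]\label{def:reg}
For $0<r\le1$ and $\gamma>0$, let
\[
D_r^\gamma(\nu\|\mu)=\sup_n D_r\big(\nu^{(n)}*\Ncal(0,\gamma I)\,\big\|\,\mu^{(n)}*\Ncal(0,\gamma I)\big).
\]
When $D_r(\nu\|\mu)<\infty$, the \emph{regularization error} is
\[
\Delta_r(\gamma)=D_r(\nu\|\mu)-D_r^\gamma(\nu\|\mu).
\]
\end{definition}

For $\nu=\Ncal(m,C)$ and $\mu=\Ncal(m_0,C_0)$, put $C_s=(1-s)C_0+sC$ and $\ell(s)=\log\det(I+C_s/\gamma)$, where $\det$ is the Fredholm determinant. The regularized divergence of \cite{Minh2021} can then be written as
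\begin{equation}\label{eq:minh}
\frac12\la m-m_0,(C_{1-r}+\gamma I)^{-1}(m-m_0)\ra+\frac{\ell(1-r)-(1-r)\ell(1)-r\ell(0)}{2r(1-r)}.
\end{equation}
For $r=1$ the last term is read as $\frac12[\ell'(0)-\ell(1)+\ell(0)]$. Proposition \ref{prop:limit} shows that Definition \ref{def:reg} agrees with \eqref{eq:minh}.

\subsection{Smoothness of densities}

Let $\FC$ be the space of functions $h_0\circ\pi_n$, where $n$ is arbitrary and $h_0\in C^1(\R^n)$ is bounded with bounded gradient.

\begin{definition}[\textbf{$K$-functional and Besov classes}]
For $g\in L^2(\mu)$ and $\gamma>0$, let
\[
K_\mu(g,\gamma)=\inf_{h\in\FC}\Big\{\int(g-h)^2\,d\mu+\gamma\int\|\nabla h\|^2\,d\mu\Big\}.
\]
For $0<\theta\le1$, let $\Bes^\theta(\mu)$ be the set of $g$ with $K_\mu(g,\gamma)=O(\gamma^\theta)$ as $\gamma\to0^+$.
\end{definition}

This is the quadratic form of Peetre's $K$-functional \cite{BerghLofstrom}. The class $\Bes^1(\mu)$ is the Sobolev space of $L^2$-limits of sequences in $\FC$ with $\int\|\nabla h\|^2d\mu$ bounded. For $\theta<1$, $\Bes^\theta(\mu)$ is the Besov space obtained by real interpolation, with parameters $(\theta,\infty)$, between $L^2(\mu)$ and this Sobolev space. Two properties follow directly from the definition: $K_\mu(\cdot,\gamma)^{1/2}$ is a seminorm bounded by the $L^2(\mu)$ norm, and $K_\mu(g,\gamma)/\gamma$ is nonincreasing in $\gamma$.

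\begin{definition}[\textbf{Entropic $K$-functional}]
For a function $b$ with $e^b\in L^1(\mu)$, let $\mu^{[b]}=e^b\mu/\int e^bd\mu$ and $Q_\gamma b(x)=\inf_{x'}\{b(x')+\|x-x'\|^2/(2\gamma)\}$. Put
\[
\Lambda(\gamma)=\inf_{b\in\FC}\Big\{\KL(\nu\|\mu^{[b]})+\int(b-Q_\gamma b)\,d\nu\Big\}.
\]
\end{definition}

The second term penalizes the oscillation of $b$. It is nonnegative, and it is at most $\gamma L^2/2$ if $b$ is $L$-Lipschitz.

\section{Main theorems}\label{sec:main}

Convergence itself needs no hypothesis. The next statement is a routine consequence of data processing and lower semicontinuity, and serves as our starting point.

\begin{proposition}[\textbf{Limit of the regularized divergences}]\label{prop:limit}
Let $0<r\le1$ and let $\nu,\mu$ be any measures on $\Hs$. Then $D_r^\gamma(\nu\|\mu)$ does not depend on the basis and increases to $D_r(\nu\|\mu)\in[0,\infty]$ as $\gamma$ decreases to $0$. For Gaussian measures it equals \eqref{eq:minh}.
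\end{proposition}

\begin{theorem}[\textbf{Error of the regularized R\'enyi divergences}]\label{thm:renyi}
Let $0<r<1$, and let $\nu,\mu$ be log-concave measures on $\Hs$ that are not mutually singular. With $\rho$ their geometric mixture, put
\[
g_\mu=\sqrt{\frac{d\rho}{d\mu}},\qquad g_\nu=\sqrt{\frac{d\rho}{d\nu}},\qquad
\Omega_r(\gamma)=K_\mu(g_\mu,\gamma)+K_\nu(g_\nu,\gamma).
\]
Then, for every $\gamma>0$,
\begin{equation}\label{eq:main}
\frac c2\,\Omega_r(\gamma)\;\le\;1-e^{-c\Delta_r(\gamma)}\;\le\;\frac{2\cdot10^6}{c^2}\,\Omega_r(\gamma).
\end{equation}
In particular, $\min\{1,\Delta_r(\gamma)\}$ and $\Omega_r(\gamma)$ are comparable, with constants depending only on $r$.
\end{theorem}

If the measures are equivalent and $f=d\nu/d\mu$, then $g_\mu=Z^{-1/2}f^{r/2}$ and $g_\nu=Z^{-1/2}f^{-(1-r)/2}$. We have not tried to optimize the constants.

\begin{corollary}[\textbf{Characterization of rates and saturation}]\label{cor:rates}
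Under the hypotheses of Theorem \ref{thm:renyi}, for each $0<\theta\le1$,
\[
\Delta_r(\gamma)=O(\gamma^\theta)\ \text{ as }\gamma\to0^+\quad\Longleftrightarrow\quad g_\mu\in\Bes^\theta(\mu)\ \text{ and }\ g_\nu\in\Bes^\theta(\nu).
\]
If $\nu\ne\mu$, then $\liminf_{\gamma\to0^+}\Delta_r(\gamma)/\gamma>0$.
\end{corollary}

\noindent\textbf{Special case: Bhattacharyya and Hellinger distances}. These distances are $D_B=\frac14D_{1/2}$ and $D_H=\sqrt{2(1-e^{-D_B})}$, and their regularized versions are obtained from $D^\gamma_{1/2}$ in the same way. For distinct $\nu,\mu$ as in Theorem \ref{thm:renyi}, both errors therefore have the exact order $\Omega_{1/2}(\gamma)$ as $\gamma\to0^+$.

\medskip
\noindent\textbf{Remark (the rate can depend on the order)}. Let $\mu$ be uniform on $[0,1]$ and let $\nu$ have density $(k+1)x^k$ on $[0,1]$, with $k>0$. Then $g_\mu\propto x^{kr/2}$ and $g_\nu\propto x^{-k(1-r)/2}$. Testing with mollifications of $g(\max\{x,\sqrt\gamma\})$ bounds $\Omega_r(\gamma)$, for small $\gamma$, by a multiple of $\gamma\int_{\sqrt\gamma}^1x^{kr-2}dx$. The Poincar\'e inequality on the intervals $[j\sqrt\gamma,(j+1)\sqrt\gamma]\subset[0,1]$, $j\ge1$, gives a matching lower bound for $K_\mu(g_\mu,\gamma)$. So $\Delta_r(\gamma)$ has order $\gamma^{(1+kr)/2}$, $\gamma\log(1/\gamma)$ or $\gamma$, according as $kr<1$, $kr=1$ or $kr>1$.

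\medskip
\noindent\textbf{Remark (one log-concave measure is not enough)}. In this example take $k=2/r$, and replace $\nu$ by its average with the uniform measure on $[-1,0]$. The geometric mixture still has density $3x^2$ on $[0,1]$. Since $\int x^{-2}d\rho<\infty$, cutting off $g_\nu$ near $0$ shows that $\Omega_r(\gamma)=O(\gamma)$. Let $\nu^\gamma,\mu^\gamma,\rho^\gamma$ be the smoothed densities. The function $(\nu^\gamma)^r(\mu^\gamma)^{1-r}-Z\rho^\gamma$ is nonnegative by H\"older's inequality and has integral $Z(e^{c\Delta_r(\gamma)}-1)$. For small $\gamma$ it exceeds a positive constant on $[-\sqrt\gamma,0]$. Hence $\Delta_r(\gamma)$ is at least of order $\sqrt\gamma$, and \eqref{eq:main} fails.

\medskip
The constants in \eqref{eq:main} degenerate as $r\to1$, so the KL divergence needs its own statement.

\begin{theorem}[\textbf{Error of the regularized Kullback-Leibler divergence}]\label{thm:KL}
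Let $\mu$ be log-concave on $\Hs$ and let $\nu=f\mu$ be any measure with $\KL(\nu\|\mu)<\infty$. Then, for every $\gamma>0$,
\begin{equation}\label{eq:KL1}
\Lambda(\gamma)\le\Delta_1(\gamma)\le4\Lambda(\gamma).
\end{equation}
Moreover, $\Delta_1(\gamma)\ge K/2$, where $K=K_\mu(\sqrt f,\gamma)$. If also $f\in L^p(\mu)$ for some $1<p<\infty$, then
\begin{equation}\label{eq:KL2}
\Delta_1(\gamma)\le8K+\frac{4p}{p-1}\,K\log\Big(1+\frac{\|f\|_{L^p(\mu)}}{K}\Big),
\end{equation}
where the right side is $0$ if $K=0$.
\end{theorem}

In the setting of \cite{Minh2021}, the rate can be read off from the spectrum, and it is the same for all orders.

\begin{theorem}[\textbf{Error for equivalent Gaussian measures}]\label{thm:gauss}
Let $0<r\le1$, and let $\mu=\Ncal(m_0,C_0)$ and $\nu=\Ncal(m,C)$ be non-degenerate and equivalent. Write $m-m_0=C_0^{1/2}w$ and $C=C_0^{1/2}(I-S)C_0^{1/2}$, with $S$ self-adjoint and Hilbert-Schmidt. Choose $\kappa\ge1$ with $\kappa^{-1}I\le I-S\le\kappa I$. Let $(\lambda_k,\phi_k)$ be the eigenvalues and orthonormal eigenvectors of $C_0$, and let $v=(I-(1-r)S)^{-1}w$. Then, for every $\gamma>0$,
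\begin{equation}\label{eq:gauss}
\frac{\Theta(\gamma)}{4\kappa^4}\le\Delta_r(\gamma)\le\frac{\kappa^4\Theta(\gamma)}2,\qquad
\Theta(\gamma)=\sum_k\frac{\gamma}{\lambda_k+\gamma}\big(\la v,\phi_k\ra^2+\|S\phi_k\|^2\big).
\end{equation}
With $a_k=\la w,\phi_k\ra^2+\|S\phi_k\|^2$, the following hold as $\gamma\to0^+$.
\begin{enumerate}
\item For $0<\theta<1$, $\Delta_r(\gamma)=O(\gamma^\theta)$ if and only if $\sum_{\lambda_k\le\gamma}a_k=O(\gamma^\theta)$.
\item $\Delta_r(\gamma)=O(\gamma)$ if and only if $\sum_ka_k/\lambda_k<\infty$. In that case
\begin{equation}\label{eq:first}
\lim_{\gamma\to0^+}\frac{\Delta_r(\gamma)}\gamma=\frac12\|C_0^{-1/2}v\|^2+\frac12\big\|C_0^{-1/2}S(I-S)^{-1/2}(I-(1-r)S)^{-1/2}\big\|_{\HS}^2 .
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Example: KL divergences between posterior and prior measures}

The Bayesian example of \cite{Minh2021} has a Gaussian prior and a linear observation map. Theorem \ref{thm:KL} allows log-concave priors and nonlinear, nonsmooth likelihoods.

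\begin{corollary}\label{cor:bayes}
Let the prior $\mu$ be log-concave, and let the posterior $\nu\propto e^{-\Phi}\mu$ satisfy $\KL(\nu\|\mu)<\infty$. Let $\omega(t)=\sup\{|\Phi(x)-\Phi(x')|:\|x-x'\|\le t\}$. Then
\[
\Delta_1(\gamma)\le\tfrac52\,\omega(\sqrt\gamma)^2.
\]
\end{corollary}

Thus a globally $\alpha$-H\"older potential gives the rate $\gamma^\alpha$, with a constant that depends neither on the prior nor on the dimension.

\section{Reduction to finite dimensions}\label{sec:reduction}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
By data processing (F1), the terms in Definition \ref{def:reg} increase with $n$, decrease with $\gamma$, and are at most $D_r(\nu\|\mu)$. Lower semicontinuity gives $\lim_{\gamma\to0^+}D^\gamma_r(\nu\|\mu)\ge D_r(\nu^{(n)}\|\mu^{(n)})$ for every $n$. The right side tends to $D_r(\nu\|\mu)$, again by (F1).

Let $\pi$ be the coordinate map of another finite orthonormal system. The image of $\mu^{(n)}*\Ncal(0,\gamma I)$ under $\pi\pi_n^*$ converges weakly to the image of $\mu$ under $\pi$, convolved with $\Ncal(0,\gamma I)$. The same holds for $\nu$. By (F1), the divergence between the two limits is at most $D_r^\gamma(\nu\|\mu)$. This proves independence of the basis.

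For Gaussian measures, let $P_n=\pi_n^*\pi_n$. The $n$th term in Definition \ref{def:reg} is \eqref{eq:minh} evaluated at $P_n(m-m_0)$, $P_nCP_n$ and $P_nC_0P_n$. The vectors converge in norm and the operators in trace norm. Since the Fredholm determinant is continuous in trace norm \cite{Simon}, the limit is \eqref{eq:minh}.
\end{proof}

For $r=1$ we use the conventions $\rho=\nu$, $Z=1$ and $g_\mu=\sqrt{d\nu/d\mu}$.

\begin{lemma}\label{lem:approx}
Let $0<r\le1$ and $D_r(\nu\|\mu)<\infty$. Let $\Delta^{(n)}_r$ and $g_n$ be the quantities $\Delta_r$ and $g_\mu$ of the pair $(\nu^{(n)},\mu^{(n)})$. Then, as $n\to\infty$,
\[
\Delta_r^{(n)}(\gamma)\to\Delta_r(\gamma),\qquad K_{\mu^{(n)}}(g_n,\gamma)\to K_\mu(g_\mu,\gamma).
\]
For $r<1$ the corresponding statement holds for $g_\nu$.
\end{lemma}

\begin{proof}
The first limit follows from (F1) and Definition \ref{def:reg}. Take the densities $p,q$ with respect to $(\nu+\mu)/2$. Their conditional expectations $p_n,q_n$ given $\pi_n$ converge to $p,q$ almost everywhere, and the normalizing constants $Z_n$ converge to $Z>0$. Hence $g_n\circ\pi_n=Z_n^{-1/2}(p_n/q_n)^{r/2}\to g_\mu$ $\mu$-almost everywhere. All these functions have norm $1$ in $L^2(\mu)$, so the convergence also holds in $L^2(\mu)$.

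We have $K_{\mu^{(n)}}(g_n,\gamma)\ge K_\mu(g_n\circ\pi_n,\gamma)\to K_\mu(g_\mu,\gamma)$. Conversely, each fixed $h\in\FC$ is admissible in $K_{\mu^{(n)}}$ for all large $n$. This gives $\limsup_n K_{\mu^{(n)}}(g_n,\gamma)\le K_\mu(g_\mu,\gamma)$. The last assertion follows by symmetry.
\end{proof}

Now fix $n$ and $\gamma$, and let $\varphi_\gamma$ be the density of $\Ncal(0,\gamma I)$ on $\R^n$. For a measure $\eta$ on $\R^n$, put
\[
\eta^\gamma(y)=\int\varphi_\gamma(y-x)\,\eta(dx),\qquad \eta_y(dx)=\frac{\varphi_\gamma(y-x)}{\eta^\gamma(y)}\,\eta(dx).
\]
If $X\sim\eta$ and $Y=X+\sqrt\gamma\,\xi$, with $\xi$ an independent standard Gaussian vector, then $\eta^\gamma$ is the law of $Y$ and $\eta_y$ is the posterior law of $X$ given $Y=y$. We do not distinguish $\eta^\gamma$ from its density.

The $K$-functional is comparable to an average posterior variance. The proof uses the conditional expectation operator studied in \cite{KlartagPutterman}.

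\begin{lemma}\label{lem:KV}
Let $\mu$ be log-concave on $\R^n$, let $g\in L^2(\mu)$, and put $V_\mu(g)=\int\Var_{\mu_y}(g)\,d\mu^\gamma(y)$. Then
\begin{equation}\label{eq:KV}
\tfrac12K_\mu(g,\gamma)\le V_\mu(g)\le2K_\mu(g,\gamma).
\end{equation}
If $g\ge0$ and $\eta=g^2\mu$ is a probability measure, then
\begin{equation}\label{eq:VBC}
V_\mu(g)=\int\big[1-\BC(\eta_y,\mu_y)^2\big]\,d\eta^\gamma(y).
\end{equation}
\end{lemma}

\begin{proof}
The functional $V_\mu^{1/2}$ is a seminorm bounded by the $L^2(\mu)$ norm. By (F4), $V_\mu(h)\le\gamma\int\|\nabla h\|^2d\mu$ for $h\in\FC$. Thus $V_\mu(g)\le2\int(g-h)^2d\mu+2\gamma\int\|\nabla h\|^2d\mu$, which gives the upper bound.

For the lower bound we may assume that $g$ is bounded, since both sides are continuous on $L^2(\mu)$. Let $\bar g(y)=\int g\,d\mu_y$. Then $\nabla\bar g(y)=\gamma^{-1}\mathrm{Cov}_{\mu_y}(g(X),X)$. The covariance matrix of $\mu_y$ is at most $\gamma I$ by (F4), so $\gamma\|\nabla\bar g(y)\|^2\le\Var_{\mu_y}(g)$. The function $h=\bar g*\varphi_\gamma$ belongs to $\FC$. For $X\sim\mu$, Jensen's inequality gives
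\[
\int(g-h)^2d\mu\le\E\,(g(X)-\bar g(Y))^2=V_\mu(g),\qquad
\gamma\int\|\nabla h\|^2d\mu\le\gamma\,\E\|\nabla\bar g(Y)\|^2\le V_\mu(g).
\]
This proves \eqref{eq:KV}. Finally, $\eta^\gamma(y)=\mu^\gamma(y)\int g^2d\mu_y$ and $\BC(\eta_y,\mu_y)^2=(\int g\,d\mu_y)^2/\int g^2d\mu_y$, which gives \eqref{eq:VBC}.
\end{proof}

\section{Rate of convergence of the regularized R\'enyi divergences}\label{sec:renyi}

This section proves Theorem \ref{thm:renyi} and Corollary \ref{cor:rates}. By Lemma \ref{lem:approx}, it suffices to prove \eqref{eq:main} on $\R^n$.

Two log-concave measures whose supports have different affine hulls are mutually singular. So $\nu$ and $\mu$ have log-concave densities $p$ and $q$ on one affine subspace $E\subset\R^n$. If $E$ is a point, all terms in \eqref{eq:main} vanish, and we exclude this case. By (F3), the functions
\[
U_\nu=-\log\nu^\gamma,\qquad U_\mu=-\log\mu^\gamma,\qquad U=rU_\nu+(1-r)U_\mu
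\]
are finite and convex on $\R^n$. Let $Z_\gamma=\int e^{-U}$, and let $\sigma$ be the measure with density $e^{-U}/Z_\gamma$. Let $p_y,q_y$ be the densities of $\nu_y,\mu_y$ on $E$, and put
\[
z(y)=\int_Ep_y^rq_y^{1-r}\in(0,1],\qquad T(y)=\TV(\nu_y,\mu_y).
\]
Substituting the definitions shows that $\rho_y$ is the geometric mixture of $\nu_y$ and $\mu_y$, and that $z=Z\rho^\gamma e^{U}$. In particular $z$ is continuous, and $T$ is continuous by Scheff\'e's lemma. We also obtain
\begin{equation}\label{eq:z}
\E_\sigma z=\frac Z{Z_\gamma}=e^{-c\Delta_r(\gamma)},\qquad \rho^\gamma=\frac{z}{\E_\sigma z}\,\sigma .
\end{equation}

The error is therefore governed by the mean of $1-z$ under $\sigma$. We will see that $\Omega_r$ is governed by its mean under $\rho^\gamma$. The difficulty is that $\rho^\gamma$ gives little weight to the region where $z$ is nearly zero. The following proposition controls that region, by showing that $z$ cannot behave like an indicator function.

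\begin{proposition}\label{prop:key}
With $M=2\cdot10^5/c^2$,
\begin{equation}\label{eq:key}
\E_\sigma z\cdot\E_\sigma(1-z)\le M\,\E_\sigma[z(1-z)].
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:renyi}]
Let $J=\int(1-z)\,d\rho^\gamma=\E_\sigma[z(1-z)]/\E_\sigma z$. By \eqref{eq:z}, the inequality $\E_\sigma z^2\ge(\E_\sigma z)^2$, and Proposition \ref{prop:key},
\[
J\le1-e^{-c\Delta_r(\gamma)}\le MJ.
\]
Let $a(y)=2-\BC(\rho_y,\mu_y)^2-\BC(\rho_y,\nu_y)^2$. By Lemma \ref{lem:KV}, $\int a\,d\rho^\gamma=V_\mu(g_\mu)+V_\nu(g_\nu)$ lies between $\frac12\Omega_r(\gamma)$ and $2\Omega_r(\gamma)$. By Lemma \ref{lem:compare}, $ca\le1-z\le4a$. Hence $\frac c2\Omega_r(\gamma)\le J\le8\Omega_r(\gamma)$, and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Here $\nu,\mu$ are again measures on $\Hs$. Since $\Delta_r(\gamma)\to0$, the equivalence follows from \eqref{eq:main}. Suppose that $\liminf_{\gamma\to0^+}\Delta_r(\gamma)/\gamma=0$. Then the same is true of the nonincreasing function $\Omega_r(\gamma)/\gamma$, so $\Omega_r$ vanishes identically. By \eqref{eq:main}, so does $\Delta_r$. Let $X\sim\nu$ and $X'\sim\mu$ be independent. Joint concavity of $(s,t)\mapsto s^rt^{1-r}$, applied to each projection, gives
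\[
e^{-cD_r(\nu\|\mu)}=e^{-cD_r^\gamma(\nu\|\mu)}\ge\E\,e^{-c\|X-X'\|^2/(2\gamma)} .
\]
Letting $\gamma\to\infty$ yields $D_r(\nu\|\mu)=0$, that is, $\nu=\mu$.
\end{proof}

Proposition \ref{prop:key} rests on two lemmas. The first is where the log-concavity of both measures is essential.

\begin{lemma}[\textbf{Interpolation and extrapolation of posterior distances}]\label{lem:three}
Let $0<s<1$, $y_1=(1-s)y_0+sy_2$ and $\delta=(1-s)U(y_0)+sU(y_2)-U(y_1)$. Then
\begin{align}
1-T(y_1)&\ge e^{-\delta/c}\,(1-T(y_0))^{1-s}\,(1-T(y_2))^s,\label{eq:interp}\\
1+T(y_1)&\ge e^{-\delta/c}\,(1-T(y_0))^{1-s}\,(1+T(y_2))^s.\label{eq:extrap}
\end{align}
\end{lemma}

\begin{proof}
Define $\delta_\nu,\delta_\mu\ge0$ like $\delta$, with $U_\nu,U_\mu$ in place of $U$. Since $\delta=r\delta_\nu+(1-r)\delta_\mu$, both are at most $\delta/c$. We have $p_y(x)=p(x)\varphi_\gamma(y-x)e^{U_\nu(y)}$, and $p(x)\varphi_\gamma(y-x)$ is jointly log-concave in $(x,y)$. Hence, for $x_0,x_2\in E$ and $x_1=(1-s)x_0+sx_2$,
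\[
p_{y_1}(x_1)\ge e^{-\delta/c}\,p_{y_0}(x_0)^{1-s}p_{y_2}(x_2)^s .
\]
The same holds for $q$. Put $F_i^-=\min\{p_{y_i},q_{y_i}\}$ and $F_i^+=\max\{p_{y_i},q_{y_i}\}$. Then
\[
F_1^{\pm}(x_1)\ge e^{-\delta/c}\,F_0^-(x_0)^{1-s}F_2^{\pm}(x_2)^s .
\]
For the minus sign, use the inequality for whichever of $p,q$ attains the minimum at $x_1$. For the plus sign, use whichever attains the maximum at $x_2$. Since $\int_EF_i^\pm=1\pm T(y_i)$, both claims follow from the Pr\'ekopa-Leindler inequality (F3), which does not require the functions to be log-concave.
\end{proof}

Call $\tau$ a \emph{needle} if it is a probability measure on $[0,1]$ with density proportional to $l(t)^{n-1}e^{-U(y(t))}$, where $y:[0,1]\to\R^n$ is affine and $l$ is affine and positive on $(0,1)$. On a needle we regard $T$ and $z$ as functions of $t$.

\begin{lemma}\label{lem:needle}
Let $\tau$ be a needle. Divide $[0,1]$ into the sets
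\[
G=\{T\le\tfrac1{10}\},\qquad N=\{\tfrac1{10}<T<\tfrac12\},\qquad B=\{T\ge\tfrac12\}.
\]
Then $\tau(N)\ge\frac{c}{960}\min\{\tau(G),\tau(B)\}$.
\end{lemma}

\begin{proof}
Write the density of $\tau$ as $e^{-\psi}$. Both $\psi$ and $\psi-U\circ y$ are convex on $(0,1)$. Call a compact interval $J\subset(0,1)$ \emph{short} if the oscillation of $\psi$ on $J$ is at most $c/20$. For three points of a short interval, the number $\delta$ of Lemma \ref{lem:three} is at most the corresponding quantity for $\psi$. Hence $\delta/c\le1/20$.

\emph{Step 1. If a short interval $J$ meets $B$, then}
\begin{equation}\label{eq:short}
\tau(N\cap J)\ge\tfrac12\tau(G\cap J),\qquad\text{and hence}\qquad\tau(N\cap J)\ge\tfrac13\tau(J\setminus B).
\end{equation}
We may assume that the compact set $G\cap J$ has at least two points. Let $t_-<t_+$ be its minimum and maximum, and let $L=t_+-t_-$. By \eqref{eq:interp}, $1-T\ge\frac9{10}e^{-1/20}>\frac12$ on $[t_-,t_+]$, so this interval does not meet $B$. By symmetry, suppose that $J$ contains a point $t_B\in B$ with $t_B>t_+$.

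Let $t\in J$ with $t_+<t\le t_++L$. Then $t_+=(1-s)t_-+st$ with $\frac12\le s<1$. By \eqref{eq:extrap},
\[
1+T(t)\le\Big(\frac{11}{10}e^{1/20}\Big)^{1/s}\Big(\frac{10}9\Big)^{(1-s)/s}\le\frac{121}{90}\,e^{1/10}<\frac32 .
\]
So $t\notin B$. It follows that $t_B>t_++L$, and therefore $(t_+,t_++L]\subset N\cap J$. The Lebesgue measure of $N\cap J$ is thus at least that of $G\cap J$. The density of $\tau$ varies by a factor less than $2$ on $J$, which proves \eqref{eq:short}.

\emph{Step 2.} Let $\alpha=\min\{\tau(G),\tau(B)\}\le\frac12$, which we may assume to be positive. Let $F$ be the distribution function of $\tau$, and let $J_*=\{t:\alpha/4\le F(t)\le1-\alpha/4\}$. Then $J_*$ meets $B$, and $\tau(G\cap J_*)\ge\alpha/2$.

If $\psi'(t)>0$, convexity gives $1-F(t)\le e^{-\psi(t)}/\psi'(t)$. If $\psi'(t)<0$, it gives $F(t)\le e^{-\psi(t)}/|\psi'(t)|$. So $|\psi'|\le4e^{-\psi}/\alpha$ almost everywhere on $J_*$. Consequently the oscillation of $\psi$ on an interval $J\subset J_*$ is at most $4\tau(J)/\alpha$.

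Divide $J_*$ into consecutive compact intervals of equal mass $\beta\in[c\alpha/320,\,c\alpha/160]$. Each of them is short, and so is the union of two neighbors. If all of them meet $B$, summing the first inequality in \eqref{eq:short} gives $\tau(N)\ge\alpha/4$. Otherwise there are two neighbors of which exactly one meets $B$. The second inequality in \eqref{eq:short}, applied to their union, gives $\tau(N)\ge\beta/3\ge c\alpha/960$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
We first prove \eqref{eq:key} with a needle $\tau$ in place of $\sigma$. Let $\varepsilon=\E_\tau[z(1-z)]$. By Lemma \ref{lem:compare}, $1-z\ge c/100$ outside $G$, and $z\ge\frac12$ outside $B$. Therefore
\[
\E_\tau z\le\tau(G)+\frac{100\varepsilon}c,\qquad \E_\tau(1-z)\le\tau(B)+2\varepsilon,\qquad \tau(N)\le\frac{200\varepsilon}c .
\]
Together with Lemma \ref{lem:needle} and $c\le\frac14$, this gives
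\begin{equation}\label{eq:keyneedle}
\E_\tau z\cdot\E_\tau(1-z)\le\tau(G)\tau(B)+2\varepsilon+\frac{100\varepsilon}c\le\Big(\frac{192000}{c^2}+2+\frac{100}c\Big)\varepsilon\le M\varepsilon .
\end{equation}

Suppose now that \eqref{eq:key} fails. Then there is $\zeta>0$ with $\E_\sigma z>\zeta$ and $\zeta\,\E_\sigma(1-z)>M\,\E_\sigma[z(1-z)]$. The two functions
\[
(z-\zeta)e^{-U},\qquad\big(\zeta(1-z)-Mz(1-z)\big)e^{-U}
\]
are continuous and integrable on $\R^n$, with positive integrals. By the localization lemma (F5), some needle $\tau$ satisfies $\E_\tau z>\zeta$ and $\zeta\,\E_\tau(1-z)>M\,\E_\tau[z(1-z)]$. This contradicts \eqref{eq:keyneedle}.
\end{proof}

\section{Rate of convergence of the regularized Kullback-Leibler divergence}\label{sec:KL}

This section proves Theorem \ref{thm:KL} and Corollary \ref{cor:bayes}. Since $\KL(\nu\|\mu^{[b]})=\KL(\nu\|\mu)-\int b\,d\nu+\log\int e^bd\mu$, we have
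\begin{equation}\label{eq:dual}
\Lambda(\gamma)=\KL(\nu\|\mu)-\sup_{b\in\FC}\Psi_\gamma(b),\qquad\Psi_\gamma(b)=\int Q_\gamma b\,d\nu-\log\int e^b\,d\mu .
\end{equation}
The lower bound in \eqref{eq:KL1} is a form of the log-Harnack inequality; see \cite{BGL}. The upper bound comes from the following proposition. The auxiliary measure in its proof is one step of the proximal sampler analyzed in \cite{CCSW}.

\begin{proposition}\label{prop:KL}
On $\R^n$, under the hypotheses of Theorem \ref{thm:KL}, every $b\in\FC$ satisfies
\[
\Psi_\gamma(b)\le\KL(\nu\|\mu)-\tfrac14\Delta_1(\gamma).
\]
\end{proposition}

\begin{proof}
Form the posteriors at a noise level $t>0$. The chain rule (F2) and the transport inequality (F4) give
\begin{equation}\label{eq:chain}
\Delta_1(t)=\int\KL(\nu_y\|\mu_y)\,d\nu^t(y)\ge\frac1{2t}\int W_2(\nu_y,\mu_y)^2\,d\nu^t(y).
\end{equation}
The vector $t\nabla\log(\nu^t/\mu^t)(y)$ is the difference of the means of $\nu_y$ and $\mu_y$, so its norm is at most $W_2(\nu_y,\mu_y)$. By (F6) and \eqref{eq:chain}, $\Delta_1'(t)\le\Delta_1(t)/t$. Hence $\Delta_1(t)/t$ is nonincreasing, and $\Delta_1(\gamma/2)\ge\frac12\Delta_1(\gamma)$.

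Take $t=\gamma/2$ and $\eta=\int\mu_y\,d\nu^t(y)$. Since $\mu=\int\mu_y\,d\mu^t(y)$, data processing gives $\KL(\eta\|\mu)\le\KL(\nu^t\|\mu^t)=\KL(\nu\|\mu)-\Delta_1(t)$. By the definition of $Q_\gamma$,
\[
\int Q_\gamma b\,d\nu_y\le\int b\,d\mu_y+\frac{W_2(\nu_y,\mu_y)^2}{2\gamma}.
\]
Integrating against $\nu^t$ and using \eqref{eq:chain} and (F2), we get
\[
\Psi_\gamma(b)\le\int b\,d\eta-\log\int e^bd\mu+\tfrac12\Delta_1(t)\le\KL(\eta\|\mu)+\tfrac12\Delta_1(t)\le\KL(\nu\|\mu)-\tfrac12\Delta_1(t).
\]
Since $\Delta_1(t)\ge\frac12\Delta_1(\gamma)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:KL}]
If $b\in\FC$, then $b$ and $Q_\gamma b$ depend on the same finitely many coordinates. Apply Proposition \ref{prop:KL} to $(\nu^{(n)},\mu^{(n)})$ and let $n\to\infty$. By Lemma \ref{lem:approx} and \eqref{eq:dual}, $\Delta_1(\gamma)\le4\Lambda(\gamma)$.

Next let $u$ be bounded and continuous on $\R^n$, and put $b_0=\log(e^u*\varphi_\gamma)$. Then $b_0\circ\pi_n\in\FC$. Applying (F2) to $\Ncal(x,\gamma I)$ and $\Ncal(x',\gamma I)$ gives $(u*\varphi_\gamma)(x)\le b_0(x')+\|x-x'\|^2/(2\gamma)$. Thus $u*\varphi_\gamma\le Q_\gamma b_0$, and
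\[
\Psi_\gamma(b_0\circ\pi_n)\ge\int u\,d(\nu^{(n)})^\gamma-\log\int e^u\,d(\mu^{(n)})^\gamma .
\]
By (F2), the supremum of the right side over $u$ and $n$ is $D_1^\gamma(\nu\|\mu)$. Hence $\Lambda(\gamma)\le\Delta_1(\gamma)$.

For the remaining assertions we may work on $\R^n$, by Lemma \ref{lem:approx} and because projection does not increase $\|f\|_{L^p}$. Let $\Pi(dx,dy)=\mu_y(dx)\nu^\gamma(dy)$ and $R(x,y)=f(x)/\int f\,d\mu_y$, so that $R(\cdot,y)=d\nu_y/d\mu_y$. By the chain rule,
\[
\Delta_1(\gamma)=\int(R\log R-R+1)\,d\Pi .
\]
Put $H=\int(\sqrt R-1)^2d\Pi=2\int[1-\BC(\nu_y,\mu_y)]\,d\nu^\gamma$. By Lemma \ref{lem:KV},
\[
K/2\le V_\mu(\sqrt f)\le H\le2V_\mu(\sqrt f)\le4K.
\]
Lemma \ref{lem:scalar} gives $\Delta_1(\gamma)\ge H\ge K/2$.

The upper bound is a comparison between KL and Hellinger distances of the kind proved by Wong and Shen \cite{WongShen}. We may assume $H>0$. Let $\epsilon=1-1/p$. For $X\sim\mu$ we have $\E R(X,Y)=1$, so H\"older's inequality gives
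\[
\int R^{1+\epsilon}d\Pi=\E[f(X)R(X,Y)^\epsilon]\le\|f\|_{L^p(\mu)}.
\]
Use Lemma \ref{lem:scalar} and then Jensen's inequality for the probability measure $H^{-1}(\sqrt R-1)^2\Pi$. Since $(\sqrt R-1)^2\le R$ when $R\ge1$, this gives
\[
\Delta_1(\gamma)\le2H+\frac H\epsilon\log\Big(\frac1H\int(\sqrt R-1)^2\max\{1,R\}^\epsilon\,d\Pi\Big)\le2H+\frac H\epsilon\log\Big(1+\frac{\|f\|_{L^p(\mu)}}H\Big).
\]
The right side increases with $H$, and $H\le4K$. This proves \eqref{eq:KL2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bayes}]
We may assume that $\omega=\omega(\sqrt\gamma)$ is finite. Let $u=\log(d\nu/d\mu)$, which differs from $-\Phi$ by a constant, and let $L=\omega/\sqrt\gamma$. Subdividing a segment shows that $|u(x)-u(x')|\le\omega+L\|x-x'\|$. So $b(x)=\inf_{x'}\{u(x')+L\|x-x'\|\}$ is $L$-Lipschitz and satisfies $u-\omega\le b\le u$. By Hoeffding's lemma,
\[
\KL(\nu\|\mu^{[b]})=\log\int e^{b-u}d\nu-\int(b-u)\,d\nu\le\omega^2/8 .
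\]
We have $b\in L^1(\nu)$ and $e^b\in L^1(\mu)$. Truncate $b$, compose it with $\pi_n^*\pi_n$, and mollify. By dominated convergence at each step, we obtain $L$-Lipschitz functions $b_j\in\FC$ with $\KL(\nu\|\mu^{[b_j]})\to\KL(\nu\|\mu^{[b]})$. They satisfy $b_j-Q_\gamma b_j\le\omega^2/2$. Hence $\Lambda(\gamma)\le\frac58\omega^2$, and \eqref{eq:KL1} completes the proof.
\end{proof}

\section{Explicit rates for Gaussian measures}\label{sec:gauss}

We use the notation of Theorem \ref{thm:gauss}. For $0\le s\le1$, let
\[
M_s=I-sS,\qquad S_s=SM_s^{-1},\qquad R_s=\gamma(C_0+\gamma M_s^{-1})^{-1},\qquad N_s=M_s^{-1/2}R_sM_s^{-1/2}.
\]
Let $k_r(s)=\min\{s/(1-r),(1-s)/r\}$ for $r<1$, and $k_1(s)=1-s$. Two integrations by parts give, for $F\in C^2[0,1]$,
\begin{equation}\label{eq:green}
\frac{(1-r)F(1)+rF(0)-F(1-r)}{r(1-r)}=\int_0^1k_r(s)F''(s)\,ds .
\end{equation}
For $r=1$ the left side is read as $F(1)-F(0)-F'(0)$. In particular, $\int_0^1k_r=\frac12$.

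\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $L_s=C_0^{1/2}M_s^{1/2}$. Then $C_s=L_sL_s^*$, $C-C_0=-L_sS_sL_s^*$ and $m-m_0=L_sM_s^{-1/2}w$. Also $N_s=\gamma(L_s^*L_s+\gamma I)^{-1}$. Hence $0\le N_s\le I$ and $L_s^*(C_s+\gamma I)^{-1}L_s=I-N_s$. It follows that
\begin{gather*}
\la m-m_0,(C_{1-r}+\gamma I)^{-1}(m-m_0)\ra=\|M_{1-r}^{-1/2}w\|^2-\la v,R_{1-r}v\ra,\\
-\ell''(s)=\tr\big[((I-N_s)S_s)^2\big]=\tr S_s^2-2\tr(N_sS_s^2)+\|N_s^{1/2}S_sN_s^{1/2}\|_{\HS}^2 .
\end{gather*}
By \eqref{eq:minh} and \eqref{eq:green}, $D_r^\gamma(\nu\|\mu)$ equals a number independent of $\gamma$ minus
\begin{equation}\label{eq:gap}
\frac12\la v,R_{1-r}v\ra+\frac12\int_0^1k_r(s)\Big[2\tr(N_sS_s^2)-\|N_s^{1/2}S_sN_s^{1/2}\|^2_{\HS}\Big]ds .
\end{equation}
Since $N_s\le I$, the bracket lies between one and two times $\tr(N_sS_s^2)=\tr(R_sS^2M_s^{-3})$. We also have
\[
\kappa^{-1}R_0\le R_s\le\kappa R_0,\qquad\kappa^{-3}S^2\le S^2M_s^{-3}\le\kappa^3S^2,\qquad\Theta(\gamma)=\la v,R_0v\ra+\tr(R_0S^2).
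\]
So \eqref{eq:gap} lies between $\Theta(\gamma)/(4\kappa^4)$ and $\kappa^4\Theta(\gamma)/2$. In particular it tends to $0$ with $\gamma$. By Proposition \ref{prop:limit} it therefore equals $\Delta_r(\gamma)$. This proves \eqref{eq:gauss}.

Since $v-w=(1-r)Sv$, we have $|\la v-w,\phi_k\ra|\le\|v\|\,\|S\phi_k\|$. Thus $\la v,\phi_k\ra^2+\|S\phi_k\|^2$ is comparable to $a_k$, uniformly in $k$. The passage to spectral tails is now the one familiar from Tikhonov regularization \cite{Neubauer}. With $A(t)=\sum_{\lambda_k\le t}a_k$,
\[
\frac12A(\gamma)\le\sum_k\frac{\gamma a_k}{\lambda_k+\gamma}=\int_0^\infty\frac{\gamma A(t)}{(t+\gamma)^2}\,dt .
\]
The function $A$ is bounded, and $\int_0^\infty t^\theta(1+t)^{-2}dt<\infty$ for $\theta<1$. This proves assertion 1. The equivalence in assertion 2 follows from monotone convergence.

Suppose that $\sum_ka_k/\lambda_k<\infty$. Then $v$ is in the range of $C_0^{1/2}$, and $C_0^{-1/2}S$ is Hilbert-Schmidt. The operator $R_s/\gamma$ lies between $(C_0+\kappa\gamma I)^{-1}$ and $(C_0+\kappa^{-1}\gamma I)^{-1}$. So for $x$ in the range of $C_0^{1/2}$, the number $\la x,R_sx\ra/\gamma$ is at most $\|C_0^{-1/2}x\|^2$ and converges to it. Put $Y_s=C_0^{-1/2}SM_s^{-3/2}$. Then
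\[
\frac{\tr(N_sS_s^2)}\gamma\to\|Y_s\|_{\HS}^2,\qquad\frac{\|N_s^{1/2}S_sN_s^{1/2}\|_{\HS}^2}\gamma\le\|Y_sN_s^{1/2}\|^2_{\HS}\to0 .
\]
The last limit holds because $L_s$ is injective, so that $N_s^{1/2}\to0$ strongly. Both ratios are at most $\kappa^3\|C_0^{-1/2}S\|_{\HS}^2$. Dominated convergence in \eqref{eq:gap} gives
\[
\lim_{\gamma\to0^+}\frac{\Delta_r(\gamma)}\gamma=\frac12\|C_0^{-1/2}v\|^2+\int_0^1k_r(s)\|Y_s\|_{\HS}^2\,ds .
\]
For $0\ne a<1$, formula \eqref{eq:green} with $F(s)=(1-sa)^{-1}$ gives
\[
\int_0^1\frac{k_r(s)}{(1-sa)^3}\,ds=\frac1{2(1-a)(1-(1-r)a)} .
\]
Computing $\|Y_s\|_{\HS}^2$ in an eigenbasis of $S$ now yields \eqref{eq:first}.
\end{proof}

\section{Miscellaneous technical results}\label{sec:misc}

The following known results are used above.

\begin{itemize}
\item[(F1)] \cite{vEH} For $0<r\le1$, $D_r$ does not increase when the same Markov kernel is applied to both measures. On a Polish space it is jointly lower semicontinuous for weak convergence. Its values on an increasing sequence of $\sigma$-algebras converge to its value on the $\sigma$-algebra they generate.

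\item[(F2)] \cite{DupuisEllis} On a Polish space, $\KL(P\|Q)=\sup_u\{\int u\,dP-\log\int e^udQ\}$, where $u$ ranges over bounded continuous functions. The KL divergence of two joint laws is that of one pair of marginals plus the mean, under the first law, of the KL divergence of the conditional laws.

\item[(F3)] (Pr\'ekopa-Leindler; see \cite{BrascampLieb}.) Let $0<s<1$ and let $F_0,F_1,F_2\ge0$ be measurable functions on a Euclidean space. If $F_1((1-s)x_0+sx_2)\ge F_0(x_0)^{1-s}F_2(x_2)^s$ for all $x_0,x_2$, then $\int F_1\ge(\int F_0)^{1-s}(\int F_2)^s$. In particular, marginals of log-concave functions are log-concave.

\item[(F4)] \cite{BrascampLieb,BobkovLedoux} Let $P$ have density $e^{-\|x\|^2/(2\gamma)}$ times a log-concave function on an affine subspace of $\R^n$. Then $\Var_P(h)\le\gamma\int\|\nabla h\|^2dP$ for Lipschitz $h\in C^1$, and $W_2(P',P)^2\le2\gamma\,\KL(P'\|P)$ for every measure $P'$. This applies to $P=\mu_y$ when $\mu$ is log-concave.

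\item[(F5)] (Localization lemma \cite{LS,KLS}.) Let $h_1,h_2$ be continuous integrable functions on $\R^n$ with positive integrals. Then there are affine maps $y:[0,1]\to\R^n$ and $l:[0,1]\to[0,\infty)$ with $\int_0^1l(t)^{n-1}h_i(y(t))\,dt>0$ for $i=1,2$.

\item[(F6)] \cite[Proposition 1.5]{KlartagOrdentlich} On $\R^n$, suppose that $\KL(\nu\|\mu)<\infty$ and that $\mu$ has a finite fourth moment, as every log-concave measure does. Then $\frac d{dt}\KL(\nu^t\|\mu^t)=-\frac12\int\|\nabla\log(\nu^t/\mu^t)\|^2d\nu^t$ for all $t>0$.
\end{itemize}

\begin{lemma}\label{lem:compare}
Let $0<r<1$, and let $P,Q$ have densities $p,q$ with $z=\int p^rq^{1-r}>0$. Let $R$ be their geometric mixture, $T=\TV(P,Q)$ and $a=2-\BC(R,P)^2-\BC(R,Q)^2$. Then
\[
cT^2\le1-z\le T,\qquad ca\le1-z\le4a .
\]
\end{lemma}

\begin{proof}
Let $h=1-\BC(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2$. The function $s\mapsto1-\int p^sq^{1-s}$ is concave and nonnegative on $(0,1)$. Comparing its values at $r$ and $\frac12$ gives $2ch\le1-z\le2h$. The Cauchy-Schwarz inequality gives $T^2\le2h$, and $z\ge\int\min\{p,q\}=1-T$. This proves the first pair of inequalities.

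The triangle inequality in $L^2$ gives $h\le2(1-\BC(R,P))+2(1-\BC(R,Q))\le2a$, so $1-z\le4a$. Finally, $r\KL(R\|P)+(1-r)\KL(R\|Q)=-\log z$. By the inequalities of Jensen and Bernoulli,
\[
\BC(R,P)^2\ge e^{-\KL(R\|P)}\ge z^{1/r}\ge1-\frac{1-z}r .
\]
In the same way, $\BC(R,Q)^2\ge1-(1-z)/(1-r)$. Adding gives $a\le(1-z)/c$.
\end{proof}

\begin{lemma}\label{lem:scalar}
For $t\ge0$,
\[
(\sqrt t-1)^2\le t\log t-t+1\le\big(2+\log\max\{1,t\}\big)(\sqrt t-1)^2 .
\]
\end{lemma}

\begin{proof}
By continuity we may take $t=s^2>0$. The first inequality follows from $\log s\ge1-1/s$. For $s\le1$, the bound $\log s\le2(s-1)/(s+1)$ shows that the middle term is at most $(1-s)^2(1+3s)/(1+s)\le2(1-s)^2$. For $s\ge1$, the second inequality is equivalent to $2(2s-1)\log s\le(s-1)(3s-1)$. This follows from $\log s\le(s^2-1)/(2s)$ and $(s+1)(2s-1)\le s(3s-1)$.
\end{proof}

\end{document}
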